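\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\ch}{ch}
\DeclareMathOperator{\tah}{th}
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{On non-differentiability of the free energy\\ in Ising spin glasses with symmetric couplings.}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Parisi formula is differentiable in its inverse temperature parameters, so the Sherrington-Kirkpatrick model has no latent heat. We ask whether this is true of every Ising spin glass with independent symmetric couplings, and show that it is not. For each $p\geq 3$ we construct a periodic finite range $p$-spin model on $\Z^3$, with i.i.d.\ symmetric $\pm1$ couplings and no external field, whose free energy is not differentiable in the temperature. For each large enough uniform field we construct a multi-spin model with Gaussian couplings whose free energy is not differentiable in the strength of one group of couplings. On the other hand, if the couplings are symmetric and unimodal with finite variance and there is no field, the specific heat is bounded by a multiple of the variance of the Hamiltonian, whatever the interactions are.
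\end{abstract}

\section{Introduction and main results.}

Given spins $\sigma_i\in\{-1,+1\}$ and a finite set of indices $A$, let us write $\sigma_A=\prod_{i\in A}\sigma_i$. We will call a family $\A$ of nonempty finite subsets of $\Z^3$ \emph{periodic} if their diameters are bounded and $\A$ is invariant under a finite index subgroup of translations. Together with i.i.d.\ symmetric integrable couplings $(J_A)$, such a family defines a Hamiltonian in the box $\Lambda_N=\{1,\ldots,N\}^3$,
\begin{equation}
H_N(\sigma)=\sum_{A\in\A,\ A\subseteq\Lambda_N}J_A\,\sigma_A .
\label{HN}
\end{equation}
It is a $p$-spin Hamiltonian if all sets in $\A$ have $p$ elements. The free energy is
\begin{equation}
F(\beta)=\lim_{N\to\infty}\frac{1}{N^3}\,\e\log\sum_\sigma\exp\beta H_N(\sigma).
\label{FE}
\end{equation}
Removing one term from (\ref{HN}) changes the expectation by at most $|\beta|\,\e|J_A|$. Cutting a large box into smaller ones therefore shows that the limit exists and depends neither on the shape of the boxes nor on boundary conditions. The function $F$ is convex, and a jump of $F'$ is a first order transition with latent heat.

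In the Sherrington-Kirkpatrick model there are no such jumps. Talagrand proved in \cite{PM} that the Parisi formula is differentiable in each inverse temperature parameter, for any external field, and Panchenko found a short proof in \cite{Pan}. By universality \cite{CH}, the conclusion also applies to $\pm1$ couplings. The proof in \cite{Pan} rests on two facts: the free energy is convex, and it is an infimum of functions whose second derivatives are uniformly bounded. Only the second fact comes from the Parisi formula, and it is natural to ask whether the formula is needed at all. Does the symmetry of the couplings by itself exclude latent heat?

There is some evidence that it does. The classical examples of latent heat in spin glasses use an additional ingredient. One is spins of variable length, as in the model of Ghatak and Sherrington \cite{GS} (see \cite{CL} for its replica solution and \cite{PLC} for simulations in three dimensions), and another is a ferromagnetic interaction \cite{GiS}. Moreover, for Gaussian couplings without external field the Parisi formula can indeed be avoided. Aronow and Lopatto showed in \cite{AL} how to exploit gauge symmetry together with the log-concavity of the disorder given a sample from the Gibbs measure. Concavity of the free energy in $\beta^2$, proved for the Parisi formula in \cite{AC}, is now known for finite systems; see Remark 5.6 in the paper of Chen, Ho and Issa \cite{CHI} and, for pair interactions with arbitrary variances, Lemma 4.2 in \cite{Loc}. A function that is convex in $\beta$ and concave in $\beta^2$ is differentiable for $\beta>0$.

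Our main result is that the answer is nevertheless negative. We do not know of an earlier example, rigorous or not, of latent heat in a model of the form (\ref{HN}).

\begin{theorem}\label{Th1}
Let $\p(J_A=\pm1)=1/2$. For each $p\geq3$ there exists a periodic family of $p$-element subsets of $\Z^3$ such that $F(\beta)$ is not differentiable at some $\beta\in(0,\infty)$.
\end{theorem}

The theorem in \cite{PM,Pan} allows an external field. Our second result shows that this part of it does not extend to general interactions even when the couplings are Gaussian.

\begin{theorem}\label{Th2}
There exists $h_0$ with the following property. For each $h\geq h_0$ one can find two disjoint periodic families $\A_0,\A_1$ such that, if $H_{N,0},H_{N,1}$ are the corresponding Hamiltonians with i.i.d.\ standard Gaussian couplings, then
\begin{equation}
\beta\mapsto\lim_{N\to\infty}\frac{1}{N^3}\,\e\log\sum_\sigma
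\exp\Bigl(H_{N,0}(\sigma)+\beta H_{N,1}(\sigma)+h\sum_{i\in\Lambda_N}\sigma_i\Bigr)
\label{FEh}
\end{equation}
is not differentiable at $\beta=1$.
\end{theorem}

As in \cite{Pan}, this can be read as a statement about the overlap. Let $R_{1,2}$ be the average of $\sigma^1_A\sigma^2_A$ over the terms of $H_{N,1}$ and let $\la\cdot\ra$ denote the Gibbs average. Gaussian integration by parts shows that the derivative of (\ref{FEh}), where it exists, is a positive multiple of $\beta(1-\lim_N\e\la R_{1,2}\ra)$. Hence the limiting mean overlap jumps \emph{down} when $\beta$ increases through $1$.

By a gauge transformation, a uniform field is equivalent to a random field with values $\pm h$. Thus in both theorems some part of the disorder has two peaks. The next result shows that the lack of unimodality is essential. Recall that a symmetric distribution is unimodal if, apart from a possible atom at zero, it has a density that is nonincreasing on $(0,\infty)$.

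\begin{theorem}\label{Th3}
Let $\A$ be any finite family of subsets of $\{1,\ldots,n\}$. Let $J_A$ be symmetric and unimodal with finite variances, let $g_i$ be standard Gaussian, and assume that all these variables are independent. Suppose that $|h|\leq\gamma$ (for example, $h=\gamma=0$) and define
$$
\Phi(\vec\beta)=\e\log\sum_\sigma\exp\Bigl(\sum_{A\in\A}\beta_AJ_A\sigma_A+\sum_{i\leq n}(h+\gamma g_i)\sigma_i\Bigr).
$$
Then for all real $(\beta_A)$ and $(c_A)$,
\begin{equation}
0\leq\sum_{A,B\in\A}c_Ac_B\,\frac{\partial^2\Phi}{\partial\beta_A\partial\beta_B}\leq 8\sum_{A\in\A}c_A^2\,\e J_A^2 .
\label{Hess}
\end{equation}
\end{theorem}

In particular, for such couplings $F'$ is Lipschitz for every periodic family, and the same holds in every dimension. Also, the transition in Theorem \ref{Th2} disappears if one adds a Gaussian random field of standard deviation at least $h$. The proof of Theorem \ref{Th3} starts from the idea of \cite{AL}. What we add is a monotonicity property, which lets us treat couplings that are not log-concave.

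Theorems \ref{Th1} and \ref{Th2} are proved by building, out of finitely many spins, a switch with many outputs which are either all frozen or all free. A random coupling between two outputs contributes more to the free energy, on average, if one of them is free to adjust to it. Therefore frozen switches repel each other. If neighbors are joined by $r$ couplings, the repulsion is of order $r$ and its fluctuations are of order $\sqrt r$. The spin glass then reduces exactly to a weakly disordered lattice gas with two checkerboard phases, and it remains to make the temperature choose between them. We study the lattice gas in Section 2, carry out the reduction in Section 3 and prove Theorem \ref{Th3} in Section 4. Throughout, $L$ denotes a universal constant that may change from line to line.

\section{A lattice gas with weak disorder.}

Let $e_1,e_2,e_3$ be the basis vectors and let $\bar u\in\{0,1\}$ be the parity of the sum of the coordinates of $u\in\Z^3$. Given numbers $\mu_u$ and $W_b$ indexed by sites and by nearest neighbor bonds, and a box $\Lambda$, consider the partition function
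\begin{equation}
Z_\Lambda=\sum_{n\in\{0,1\}^\Lambda}\exp\Bigl(\sum_{u\in\Lambda}\mu_un_u-\sum_{b=\{u,v\},\ b\cap\Lambda\neq\emptyset}W_b\,n_un_v\Bigr),
\label{gas}
\end{equation}
where the values of $n$ outside $\Lambda$ are fixed. In this section they are given by the checkerboard $n^*_u=1-\bar u$, and $G$ denotes the corresponding Gibbs measure. Given $w>0$, let
$$
\omega_u=\bigl(\mu_u-3w,\ W_{\{u,u+e_1\}}-w,\ W_{\{u,u+e_2\}}-w,\ W_{\{u,u+e_3\}}-w\bigr)
$$
and let $\|\cdot\|$ be the $\ell_1$ norm on $\mathbb{R}^4$.

\begin{lemma}\label{Lem1}
If $(\omega_u)$ are i.i.d.\ and $\e\exp(\|\omega_u\|^2/\rho^2)\leq2$ for some $\rho\geq1$, then for every box $\Lambda$ and every $x\in\Lambda$,
$$
\e\, G(n_x\neq n^*_x)\leq L_0\,\rho/w,
$$
where $L_0$ is a universal constant.
\end{lemma}

The proof combines Dobrushin's shift of the interior of a contour \cite{Dob} with the method of Ding and Zhuang \cite{DZ}, in which the disorder is transformed together with the configuration. A related extension of \cite{DZ} appears in \cite{CZLZ}. We give the details because we need the dependence on $\rho$ and $w$.

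Let $\partial C$ be the set of bonds with exactly one endpoint in $C$. Let $\mathcal C$ be the family of finite connected sets $C\subset\Z^3$ that contain $x$ and have connected complement. It is standard that at most $e^{Lk}$ of them have $|\partial C|=k$. We will use two other known results. The first is due to Chalker \cite{Cha} and to Fisher, Fr\"ohlich and Spencer \cite{FFS} (see also \cite{DZ}): if $(g_u)_{u\in\Z^3}$ are i.i.d.\ standard Gaussian, then
\begin{equation}
\e\sup_{C\in\mathcal C}\frac{1}{|\partial C|}\Bigl|\sum_{u\in C}g_u\Bigr|\leq L .
\label{FFS}
\end{equation}
The second is Talagrand's comparison theorem \cite{TG}: if $(Y_t)$ is a centered Gaussian process on a countable set and $\e\exp\lambda(X_t-X_{t'})\leq\exp(\lambda^2\e(Y_t-Y_{t'})^2)$ for all $\lambda,t,t'$, then $\e\sup_{t,t'}|X_t-X_{t'}|\leq L\,\e\sup_tY_t$.

\medskip
\noindent\textbf{Proof of Lemma \ref{Lem1}.}
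We identify a configuration $n$ with the set $B=\{u:n_u\neq n^*_u\}\subseteq\Lambda$. For a bond $\{u,v\}$, the quantity $n_u+n_v-2n_un_v$ is $0$ if the bond is in $\partial B$ and is $1$ otherwise. Since each site belongs to six bonds, $G(B)$ is proportional to
$$
\Psi_\omega(B)=\exp\Bigl(-\frac w2|\partial B|+\sum_{u\in\Lambda^+}\omega_u\cdot\phi_u(n)\Bigr),
$$
where $\Lambda^+$ consists of $\Lambda$ and its neighbors and
$$
\phi_u(n)=(n_u,\,-n_un_{u+e_1},\,-n_un_{u+e_2},\,-n_un_{u+e_3}).
$$
Let $Z(\omega)=\sum_{B\subseteq\Lambda}\Psi_\omega(B)$. Note that $\log Z(\omega)$ is $1$-Lipschitz in each $\omega_u$.

For $C\in\mathcal C$ with $C\subseteq\Lambda$, let $\Omega_C$ be the set of all $B$ such that each bond of $\partial C$ has its inner endpoint in $B$ and its outer endpoint not in $B$. If $x\in B$, then filling the holes of the connected component of $x$ in $B$ gives such a set $C$ with $B\in\Omega_C$.

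Fix $C$. For $B\in\Omega_C$ let
$$
I=C\setminus B,\qquad O=B\setminus C,\qquad B'=(I+e_1)\cup O.
$$
All neighbors of $I$ are in $C$ and no neighbor of $O$ is in $C$. Therefore $I+e_1\subseteq C$, the map $B\mapsto B'\subseteq\Lambda$ is injective on $\Omega_C$, and
$$
|\partial B'|=|\partial I|+|\partial O|=|\partial B|-|\partial C| .
$$
Let $n'$ be the configuration corresponding to $B'$. Then $n'=n$ outside $C$. Since the shift by $e_1$ reverses the checkerboard, $n'_{v+e_1}=n_v$ whenever $v$ and $v+e_1$ are both in $C$.

Next we move the disorder. Split $C$ into maximal segments in the direction $e_1$. Let $\pi_C$ be the permutation of $\Z^3$ that moves each segment cyclically forward by one step and fixes the sites outside $C$, and define $\omega^C$ by $\omega^C_{\pi_C(v)}=\omega_v$. Consider the connected seven point set $Q=\{0,e_1,e_2,e_3\}+\{0,e_1\}$. If $v+Q$ is contained in $C$ or in its complement, then $\phi_{\pi_C(v)}(n')=\phi_v(n)$. For any other $v$ the set $v+Q$ contains a bond of $\partial C$, so there are at most $7|\partial C|$ such sites. Let $S_C$ be the sum of $\|\omega_v\|$ over them. Then
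$$
\Psi_\omega(B)\leq\Psi_{\omega^C}(B')\exp\Bigl(-\frac w2|\partial C|+S_C\Bigr),
$$
and summing over $B\in\Omega_C$ gives
\begin{equation}
G(\Omega_C)\leq\exp\Bigl(-\frac w2|\partial C|+S_C+\Delta_C\Bigr),
\qquad\Delta_C=\log Z(\omega^C)-\log Z(\omega).
\label{Peierls}
\end{equation}
Since $\e\exp(\|\omega_v\|/\rho)\leq2e^{1/4}\leq e$, we have $\p(S_C\geq t\rho|\partial C|)\leq e^{(7-t)|\partial C|}$. By the union bound,
\begin{equation}
\e\sup_{C\in\mathcal C}S_C/|\partial C|\leq L\rho .
\label{SC}
\end{equation}

To obtain the same bound for $\Delta_C$, note that it is defined for all finite sets $C$ and that $\Delta_\emptyset=0$. Adding one site $z$ to $C$ changes $\pi_C^{-1}$ at no more than three points: $z$, $z+e_1$ and the first site of the new segment. Hence $\omega^C$ and $\omega^{C'}$ coincide outside a deterministic set $T$ with $|T|\leq3|C\triangle C'|$. Given their common values outside $T$, each of the two families is i.i.d.\ on $T$ with the original law. Therefore $\log Z(\omega^C)$ and $\log Z(\omega^{C'})$ have the same conditional mean, and each differs from it by a sum of $|T|$ martingale differences. By Jensen's inequality and symmetry, the conditional Laplace transform of each difference is at most $\e\ch(\lambda\|\omega_0-\omega_0'\|)\leq\exp(L\lambda^2\rho^2)$, where $\omega_0'$ is an independent copy of $\omega_0$. The Cauchy-Schwarz inequality now gives
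\begin{equation}
\e\exp\lambda(\Delta_C-\Delta_{C'})\leq\exp\bigl(L\lambda^2\rho^2|C\triangle C'|\bigr).
\label{incr}
\end{equation}
Take $C,C'\in\mathcal C$ with $\alpha=1/|\partial C|\geq\alpha'=1/|\partial C'|$. We have
$$
\alpha\Delta_C-\alpha'\Delta_{C'}=(\alpha-\alpha')\Delta_C+\alpha'(\Delta_C-\Delta_{C'})
$$
and
$$
(\alpha-\alpha')^2|C|+\alpha'^2|C\triangle C'|\leq\sum_u\bigl(\alpha1_C(u)-\alpha'1_{C'}(u)\bigr)^2 .
$$
By (\ref{incr}) and the Cauchy-Schwarz inequality, the comparison theorem applies to $X_C=\Delta_C/(L\rho|\partial C|)$ and $Y_C=\sum_{u\in C}g_u/|\partial C|$, with one additional index at which both processes are zero. Together with (\ref{FFS}), this gives
\begin{equation}
\e\sup_{C\in\mathcal C}|\Delta_C|/|\partial C|\leq L\rho .
\label{DC}
\end{equation}

By (\ref{SC}), (\ref{DC}) and Markov's inequality, with probability at least $1-L\rho/w$ we have $S_C+\Delta_C\leq w|\partial C|/4$ for all $C\in\mathcal C$. On this event (\ref{Peierls}) implies
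$$
G(n_x\neq n_x^*)\leq\sum_{k\geq1}e^{Lk-wk/4},
$$
which is at most $1/w$ when $w$ exceeds a universal constant. For smaller $w$ the lemma is trivial.
\qed

Let us now turn the coexistence of the two checkerboards into a corner of the free energy. Suppose that the coefficients in (\ref{gas}) depend on a parameter $s$ in a neighborhood of $s_*$ as follows. The $W_b(s)$ are i.i.d.\ random functions and
\begin{equation}
\mu_u(s)=\mu(s)+V(\kappa_{\bar u}(s),\zeta_u),
\label{mus}
\end{equation}
where $(\zeta_u)$ are i.i.d.\ and independent of $(W_b)$, and $\mu,V,\kappa_0,\kappa_1$ are deterministic. We assume that the dependence on $s$ and $\kappa$ is smooth, and that $\mu_u(s)$, $W_b(s)$ and their first two derivatives are bounded, uniformly in $s$, by integrable random variables. As in (\ref{FE}), the limit
$$
f(s)=\lim_{\Lambda\uparrow\Z^3}\frac{1}{|\Lambda|}\,\e\log Z_\Lambda
$$
exists and does not depend on the boundary condition.

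\begin{lemma}\label{Lem2}
Suppose that
\begin{equation}
\kappa_0(s_*)=\kappa_1(s_*)=\kappa,\qquad\kappa_0'(s_*)\neq\kappa_1'(s_*),
\label{cross}
\end{equation}
and let $\dot V_u=\partial_\kappa V(\kappa,\zeta_u)$. If at $s=s_*$ the assumption of Lemma \ref{Lem1} holds and
\begin{equation}
4L_0\,\frac{\rho}{w}\,\e\dot V_0^2<(\e\dot V_0)^2,
\label{small}
\end{equation}
then $f$ is not differentiable at $s_*$.
\end{lemma}
\textbf{Proof.}
Let $\Lambda$ be a cube with even side. Let $f_\Lambda=|\Lambda|^{-1}\e\log Z_\Lambda$ with the boundary condition $n^*$, and let $\tilde f_\Lambda$ be the same quantity with $\kappa_0$ and $\kappa_1$ interchanged. After a shift by $e_1$, the second system becomes the original one with another boundary condition, so both functions converge to $f$. Their second derivatives are bounded from below uniformly in $\Lambda$, since each is the sum of a nonnegative variance term and a bounded term coming from $\mu_u''$ and $W_b''$. They therefore become convex after adding a fixed multiple of $s^2$. If $f$ were differentiable at $s_*$, both $f_\Lambda'(s_*)$ and $\tilde f_\Lambda'(s_*)$ would converge to $f'(s_*)$.

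At $s=s_*$ the two systems have the same Gibbs measure. The contributions of $\mu'$ and $W_b'$ to the two derivatives cancel, and
$$
f_\Lambda'(s_*)-\tilde f_\Lambda'(s_*)
=\bigl(\kappa_0'(s_*)-\kappa_1'(s_*)\bigr)\frac{1}{|\Lambda|}\sum_{u\in\Lambda}(-1)^{\bar u}\,\e\,\dot V_u\la n_u\ra .
$$
If we replace $\la n_u\ra$ by $n^*_u$, the average over $u$ becomes $\e\dot V_0/2$. By Lemma \ref{Lem1} and the Cauchy-Schwarz inequality, the error is at most $(L_0\rho\,\e\dot V_0^2/w)^{1/2}$. By (\ref{cross}) and (\ref{small}), the difference of the derivatives stays bounded away from zero.
\qed

\section{Construction of the models.}

It is convenient to attach finitely many spins to each site $u\in\Z^3$, in a pattern invariant under $(2\Z)^3$. If $M$ spins are attached to each cell $2x+\{0,1\}^3$, we can move the $j$-th of them to the point $(Mx_1+j,x_2,x_3)$. This produces a periodic family in the sense of Section 1, and the free energy per spin is $8/M$ times the free energy per site.

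The switch is given by the following lemma. It is a restatement of the fact that all nonzero words of the simplex code have the same weight.

\begin{lemma}\label{Lem3}
Let $P$ be a set with $D$ elements, and let $\tau_S\in\{-1,+1\}$ be i.i.d.\ with mean $\vartheta\in(0,1)$, indexed by the nonempty subsets $S\subseteq P$. Define $\eta_j=\prod_{S\ni j}\tau_S$ for $j\in P$. Then the law of $(\eta_j)_{j\in P}$ is
$$
a\,\delta_{(1,\ldots,1)}+(1-a)\,\mathrm{Unif}\bigl(\{-1,+1\}^P\bigr),\qquad a=\vartheta^{2^{D-1}}.
$$
\end{lemma}
\textbf{Proof.}
For nonempty $U\subseteq P$, the product $\prod_{j\in U}\eta_j$ is the product of $\tau_S$ over the $2^{D-1}$ sets $S$ for which $|S\cap U|$ is odd. Its mean is $a$, so the two laws have the same Fourier coefficients.
\qed

Fix a large integer $r$ and let $D=6r+1$. At each site $u$ we place an independent copy $(\tau_{u,S})$ of these spins. We name its outputs $\eta_{u,0}$ and $\eta_{u,b,k}$, where $b$ runs over the six bonds at $u$ and $1\leq k\leq r$. Given numbers $x_{b,k},y_u\in(-1,1)$, let
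\begin{equation}
\Xi_\Lambda=\e_\tau\prod_{u\in\Lambda}(1+y_u\eta_{u,0})\prod_{b=\{u,v\}\subseteq\Lambda}\ \prod_{k\leq r}(1+x_{b,k}\,\eta_{u,b,k}\,\eta_{v,b,k}).
\label{Xi}
\end{equation}
By Lemma \ref{Lem3}, we can generate the outputs by first choosing i.i.d.\ $n_u\in\{0,1\}$ with mean $a$. Given $n$, all outputs are independent and those at $u$ have mean $n_u$. No output appears twice in (\ref{Xi}), so the conditional expectation of the product is
$$
\prod_u(1+y_u)^{n_u}\prod_{b,k}(1+x_{b,k})^{n_un_v}.
$$
Therefore $\Xi_\Lambda=(1-a)^{|\Lambda|}Z_\Lambda$, where $Z_\Lambda$ is given by (\ref{gas}) with $n=0$ outside $\Lambda$ and
\begin{equation}
\mu_u=\log\frac{a}{1-a}+\log(1+y_u),\qquad W_b=-\sum_{k\leq r}\log(1+x_{b,k}).
\label{coef}
\end{equation}

In both models below, at the transition point $(x_{b,k})$ and $(y_u)$ are two independent i.i.d.\ families whose laws do not depend on $r$. The variables $\log(1+x_{b,k})$ and $\log(1+y_u)$ are subgaussian, and $x_{b,k}$ is symmetric and not identically zero. Then
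\begin{equation}
c=-\e\log(1+x_{b,k})=-\frac12\,\e\log(1-x_{b,k}^2)>0 .
\label{c}
\end{equation}
We will choose the parameters so that, at this point,
\begin{equation}
K^{-1}\leq e^{3cr}\log\frac1a\leq K
\label{tune}
\end{equation}
for some $K$ independent of $r$. This gives $\log(a/(1-a))=3cr+O(1)$ as $r\to\infty$. Since $W_b-cr$ is a sum of $r$ i.i.d.\ centered subgaussian variables, the assumption of Lemma \ref{Lem1} then holds with
\begin{equation}
w=cr,\qquad\rho=O(\sqrt r\,).
\label{wrho}
\end{equation}
We begin with the Gaussian model, which is simpler.

\medskip
\noindent\textbf{Proof of Theorem \ref{Th2}.}
The spins of the model are the $\tau_{u,S}$. Each output is a product of spins, so
$$
H_0=\sum_{b=\{u,v\}}\sum_{k\leq r}g_{b,k}\,\eta_{u,b,k}\,\eta_{v,b,k}+\sum_{\bar u=1}g_u\eta_{u,0},
\qquad
H_1=\sum_{\bar u=0}g_u\eta_{u,0}
$$
are Hamiltonians of the required form. After normalization, the factor $\exp(h\sum\tau_{u,S})$ is the law of i.i.d.\ spins with mean $\vartheta=\tah h$. Let $\kappa_0(\beta)=\beta$ and $\kappa_1(\beta)=1$. Since $e^{z\eta}=\ch z\,(1+\eta\tah z)$ for $\eta=\pm1$, the partition function in $\Lambda$ equals (\ref{Xi}) with
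$$
x_{b,k}=\tah g_{b,k},\qquad y_u=\tah(\kappa_{\bar u}(\beta)g_u),
$$
multiplied by a power of $2\ch h$ and by the hyperbolic cosines of the couplings. Hence the free energy per site differs from $f(\beta)$ by a smooth function of $\beta$.

The coefficients (\ref{coef}) have the form (\ref{mus}) with $s=\beta$, $\zeta_u=g_u$ and $V(\kappa,g)=\kappa g-\log\ch\kappa g$, and (\ref{cross}) holds at $s_*=1$. The subgaussian property follows from $|\log(1+\tah z)|\leq2|z|$. The variable $\dot V_0=g_0-g_0\tah g_0$ has finite variance and nonzero mean, and it does not depend on $r$.

It remains to choose $r$. Let $t=-\log\tah h$, so that $\log(1/a)=64^rt$, and let $r$ be the largest integer such that $(64e^{3c})^rt\leq1$. Then (\ref{tune}) holds with $K=64e^{3c}$, and $r\to\infty$ as $h\to\infty$. By (\ref{wrho}), condition (\ref{small}) holds for all large $h$, and Lemma \ref{Lem2} applies.
\qed

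For Theorem \ref{Th1} there are two more things to do. We have to produce long products of spins from short ones. We also have to make the temperature act differently on even and odd sites, although all couplings have the same absolute value.

\medskip
\noindent\textbf{Proof of Theorem \ref{Th1}.}
Suppose first that $p=3$, and let $\theta=\tah\beta$. At each site $u$ we place the spins $\tau_{u,S}$ and one more spin $\chi_u$, and we call these the main spins.

Let $U$ be a nonempty set of main spins and let $\ell\geq\max(3,|U|)$ have the same parity as $|U|$. List the elements of $U$, and then repeat one of them an even number of times to get a sequence $i_1,\ldots,i_\ell$. A \emph{ring of length $\ell$ on $\sigma_U$} consists of new spins $z_1,\ldots,z_\ell$, used nowhere else, and the $\ell$ three-spin terms $J_k\sigma_{i_k}z_kz_{k+1}$, where $z_{\ell+1}=z_1$. Summing over the new spins gives
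\begin{equation}
\sum_z\prod_{k\leq\ell}\ch\beta\,\bigl(1+\theta J_k\sigma_{i_k}z_kz_{k+1}\bigr)=(2\ch\beta)^\ell\,\bigl(1+\eps\,\theta^\ell\sigma_U\bigr),
\label{ring}
\end{equation}
where $\eps=J_1\cdots J_\ell$. The signs $\eps$ of different rings are independent and symmetric.

Let $m\geq2^D$ be an odd integer, to be chosen later. The Hamiltonian is the sum of the following rings:
\begin{itemize}
\item[(a)] one ring of length $3$ on each $\tau_{u,S}$;
\item[(b)] one ring of length $2m$ on each product $\eta_{u,b,k}\,\eta_{v,b,k}$, where $b=\{u,v\}$;
\item[(c)] if $\bar u=0$, two rings of length $m$ on $\chi_u$ and one of length $3m$ on $\chi_u\eta_{u,0}$;
\item[(d)] if $\bar u=1$, two rings of length $5m$ on $\chi_u$ and one of length $m$ on $\chi_u\eta_{u,0}$.
\end{itemize}
Each output is a product of $2^{D-1}$ spins, so these lengths are admissible. We make all choices periodically. In place of $\beta$ we will use the parameter $s=-m\log\theta$, which is a smooth function of $\beta\in(0,\infty)$ with nonzero derivative and range $(0,\infty)$.

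Let us sum over the ring spins by (\ref{ring}). We can make the signs of the rings (a) equal to $+1$ by changing the signs of some $\tau_{u,S}$, and this does not affect the joint law of the remaining signs. The rings (a) then give the law of i.i.d.\ spins with mean $\vartheta=\theta^3$, so that
\begin{equation}
\log\frac1a=\frac{3\cdot2^{D-1}s}{m}.
\label{a}
\end{equation}
The rings (b) give the bond factors in (\ref{Xi}) with i.i.d.\ symmetric $x_{b,k}=\pm e^{-2s}$. If the three rings involving $\chi_u$ have lengths $jm,jm,lm$ and signs $\eps_1,\eps_2,\eps_3$, then summing over $\chi_u$ gives
\begin{multline*}
\frac12\sum_{\chi=\pm1}(1+\eps_1e^{-js}\chi)(1+\eps_2e^{-js}\chi)(1+\eps_3e^{-ls}\chi\eta_{u,0})\\
=(1+\eps_1\eps_2e^{-2js})\Bigl(1+\zeta_u\frac{e^{-ls}}{\ch js}\,\eta_{u,0}\Bigr),
\end{multline*}
where $\zeta_u=\eps_3(\eps_1+\eps_2)/2$ takes the values $0,1,-1$ with probabilities $1/2,1/4,1/4$. We obtain the site factors in (\ref{Xi}) with $y_u=\kappa_{\bar u}(s)\zeta_u$, where
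$$
\kappa_0(s)=\frac{e^{-3s}}{\ch s},\qquad\kappa_1(s)=\frac{e^{-s}}{\ch5s}.
$$
The prefactors produced by these summations contribute a smooth function of $s$ to the free energy per site. It is therefore enough to show that $f(s)$ is not differentiable, for the coefficients (\ref{mus}) with $V(\kappa,\zeta)=\log(1+\kappa\zeta)$.

To check (\ref{cross}), consider
$$
\varphi(s)=\log\frac{\kappa_0(s)}{\kappa_1(s)}=\log\ch5s-\log\ch s-2s .
$$
This function is negative for small $s>0$ and positive for large $s$, so it has a root $s_*>0$. Since $2s_*\leq\log\ch5s_*\leq25s_*^2/2$, we have $5s_*\geq4/5>\log2$, and so $\tah5s_*>3/5$. Therefore
$$
\varphi'(s_*)=5\tah5s_*-\tah s_*-2>0,
$$
which proves (\ref{cross}). The numbers $s_*$, $\kappa=\kappa_0(s_*)\in(0,1)$ and $c=-\frac12\log(1-e^{-4s_*})$ are absolute constants. The variable $\dot V_0=\zeta_0/(1+\kappa\zeta_0)$ is bounded and
$$
\e\dot V_0=-\frac{\kappa}{2(1-\kappa^2)}\neq0 .
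$$
Finally, let $m$ be the smallest odd integer such that $m\geq2^De^{3cr}$. By (\ref{a}), at $s=s_*$ the quantity in (\ref{tune}) lies between $s_*/2$ and $3s_*/2$. By (\ref{wrho}), condition (\ref{small}) holds when $r$ is large. Lemma \ref{Lem2} shows that $F$ is not differentiable at the point where $\tah\beta=e^{-s_*/m}$.

For $p>3$, replace each main spin by a product of $p-2$ new spins. Every term of the Hamiltonian contains exactly one main spin, so it becomes a $p$-spin term, and the partition function is only multiplied by a power of $2$.
\qed

\section{Differentiability for unimodal couplings.}

\textbf{Proof of Theorem \ref{Th3}.}
Let us first remove the field. We replace $\sigma_i$ by $\eps_i\sigma_i$, where $(\eps_i)$ are independent symmetric signs. Since the couplings are symmetric, this shows that $\Phi$ does not change if the field at $i$ is replaced by $\eps_i(h+\gamma g_i)$. For $\gamma>0$ this variable has a density proportional to $e^{-x^2/2\gamma^2}\ch(hx/\gamma^2)$, which is nonincreasing on $(0,\infty)$ when $|h|\leq\gamma$. We can thus treat the fields as additional couplings with $\beta_A=1$ and $c_A=0$, allowing repetitions in $\A$, and assume that $h=\gamma=0$. By symmetry we can also assume that all $\beta_A\geq0$.

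The quadratic form in (\ref{Hess}) equals $\e(\la X^2\ra-\la X\ra^2)$ for $X=\sum_Ac_AJ_A\sigma_A$, which gives the lower bound. A symmetric unimodal law is a mixture of symmetric uniform laws, so we can write $J_A=R_AU_A$, where $R_A\geq0$, $U_A$ is uniform on $[-1,1]$ and all these variables are independent. We have $\e R_A^2=3\,\e J_A^2$.

Fix $(R_A)$. Sample $(U_A)$, then sample $\sigma$ from the Gibbs measure, and let $Y_A=U_A\sigma_A$. The Gibbs weight of $\sigma$ for the disorder $(U_A)$ equals the weight of $(1,\ldots,1)$ for the disorder $(U_A\sigma_A)$. Hence the density of $Y$ with respect to the uniform law on $[-1,1]^\A$ is $2^ne^{-W(y)}$, where
$$
W(y)=\log\sum_\sigma\exp\Bigl(-\sum_A\beta_AR_A(1-\sigma_A)y_A\Bigr).
$$
This function is convex. It is also nonincreasing in each coordinate, and this allows us to gain curvature by a concave change of variables.

Let $\psi(t)=2\p(|g|\leq t)-1$ for $t\geq0$, where $g$ is standard Gaussian. This function is increasing and concave, $\psi'^2\leq8/\pi$, and $\psi(|g|)$ is uniform on $[-1,1]$. The vector $T=(\psi^{-1}(Y_A))_A$ has a density on $[0,\infty)^\A$ proportional to
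$$
\exp\Bigl(-\frac12\sum_At_A^2-W\bigl((\psi(t_A))_A\bigr)\Bigr).
$$
A convex nonincreasing function of concave functions is convex. The Brascamp-Lieb inequality \cite{BL} states that $\mathrm{Var}\,\xi(T)\leq\e|\nabla\xi(T)|^2$ for smooth $\xi$ whenever $T$ has a log-concave density with respect to the standard Gaussian measure. Applied to $X=\sum_Ac_AR_A\psi(T_A)$, it gives
$$
\mathrm{Var}\bigl(X\,\big|\,(R_A)\bigr)\leq\frac8\pi\sum_Ac_A^2R_A^2 .
$$
The Gibbs variance of $X$ is its conditional variance given both $(R_A)$ and $(U_A)$, so its average over $(U_A)$ satisfies the same bound. Averaging over $(R_A)$ proves (\ref{Hess}), since $24/\pi<8$.
\qed

The models of Section 3 have very large periods, and the construction leaves two cases open. The switch needs interactions of at least three spins, so Theorem \ref{Th1} says nothing about $\pm1$ pair interactions. It also has to be frozen with a priori probability close to one, which is why $h$ is large in Theorem \ref{Th2}. We do not know whether an arbitrarily weak uniform field can destroy differentiability in a Gaussian model.

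\end{document}
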